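# Stable anchor points on band-limited surfaces: a dichotomy and links to Lee–Yang polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A band-limited function on a band-limited surface can be evaluated exactly from its values at finitely many anchor points, by inverting a Dirichlet kernel matrix. Zou and Jacob, who introduced this representation, suggested choosing the anchors so that the matrix is well conditioned. We ask which surfaces allow such a choice as the kernel bandwidth $d$ grows. The answer depends on one number $\rho$, the proportion of real zeros among all complex zeros of the level set function along a random line. Asymptotically, exactly a fraction $\rho$ of the rank can be realized with bounded condition number. Beyond this fraction, the eigenvalues are exponentially small for every choice of anchors. The optimal condition number is exponential in $d$ when $\rho<1$, and at most polynomial when $\rho=1$. These results hold in every dimension, for every symmetric convex bandwidth, and for singular surfaces. A closed surface inside the unit cube always falls in the exponential case. For the circular kernel, so does every surface that is not flat. For the cubic kernel, a class of curved Lee–Yang surfaces has explicit anchors with condition number of the optimal order $d$.

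## 1 Introduction

Modeling data as points on the zero set of a trigonometric polynomial makes their exponential features low-rank [1, 2]. Zou and Jacob [1, §5] used this to represent a function on such a surface by a one-layer kernel network, with one neuron for each anchor point. They showed that random anchors give an exact representation once their number reaches the rank, provided each component is adequately sampled. They also pointed out that the kernel matrix can be badly conditioned, and proposed to optimize the anchors [1, §5.4].

We study what such an optimization can achieve. We consider three problems: **(a)** how many anchors can a surface carry stably, **(b)** which surfaces admit an exact representation without exponential noise amplification, and **(c)** where should the anchors be placed on those surfaces?

The answers come from comparing two counts along lines. The rank is determined by the complex zeros of the level set function, while the number of stable anchors is determined by its real zeros. If the counts differ, a positive fraction of the spectrum is exponentially small. The converse is more delicate, because equal counts at leading order do not exclude a few exponentially small eigenvalues. We show that there are none.

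This work is related to the literature on Vandermonde matrices, which treats separated nodes [3], clustered nodes including clusters on curves [4], and exponential rates for nodes with a given distribution [5]. Beckermann [6] proved an exponential lower bound for all real nodes in one variable. Moment matrices of measures on curves and surfaces in the torus are studied in [7]. The closest sampling theory is that of Berman and Ortega-Cerdà [8], who show that every smooth compact real algebraic variety has stable sampling sets. Our results differ in two ways. **(i)** In [8], stability refers to the $L^2$ norm on the variety. The kernel matrix measures the norm of the Fourier coefficients, and for that norm stable sets need not exist. **(ii)** We optimize over all nodes and classify the surfaces. To our knowledge, no such classification was available, even for plane curves.

Several of the tools are classical. The count of stable anchors follows Landau's phase-space principle [9]. Our polynomial bound adapts three ideas from constant-coefficient differential equations: Gårding's one-sided fundamental solutions, Ehrenpreis's local division, and Phragmén–Lindelöf estimates on varieties [10, 11]. Knese [12] proved related extension theorems for distinguished curves in the bidisk. The explicit anchors use the orthant support property behind the Fourier quasicrystals of Kurasov and Sarnak [13, 14].

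### 1.1 Terminology and Notation

Let $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ with $n\ge2$, and let $e_k(x)=e^{2\pi i k\cdot x}$. Let $\psi=\sum_{k\in\Lambda}c_ke_k$, with all $c_k\ne0$, have nonempty zero set $\mathcal S\subset\mathbb T^n$. We write $p(z)=\sum c_kz^k$ and $P=\operatorname{conv}\Lambda$.

Throughout, $\psi$ is *minimal*: the Laurent polynomial $p$ is square-free, and each irreducible factor has an $(n-1)$-dimensional zero set on the torus. Thus the trigonometric polynomials vanishing on $\mathcal S$ are exactly the multiples of $\psi$. Surface measure is denoted by $\sigma$. Almost every point of $\mathcal S$ is *regular*, meaning $\nabla\psi\neq0$, and $\nu$ denotes a unit normal there.

The bandwidth of the kernel is $\Gamma_d=dB\cap\mathbb Z^n$, where $d$ is a positive integer and $B$ is an origin-symmetric convex body. The $\ell^1$, $\ell^2$ and $\ell^\infty$ balls give the diamond, circular and cubic kernels of [1]. The support functions of $B$ and $P$ are $h_B$ and $h_P$.

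The space $\mathcal T_d=\operatorname{span}\{e_k:k\in\Gamma_d\}$ carries the $L^2(\mathbb T^n)$ norm $\|\cdot\|$, and $\|f\|_{\mathcal S}=\max_{\mathcal S}|f|$. Positive constants $c,C$ may depend on $\psi$ and $B$, but not on $d$. Estimates are for sufficiently large $d$.

### 1.2 Background on anchor points

Let $\Phi(x)=(e_k(x))_{k\in\Gamma_d}$. Anchors $A=\{a_1,\dots,a_N\}\subset\mathcal S$ define the kernel matrix $\mathcal K(A)=\Phi(A)^H\Phi(A)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The representation of $f\in\mathcal T_d$ in [1] is
$$f_A(x)=[f(a_1),\dots,f(a_N)]\,\mathcal K(A)^\dagger\,\Phi(A)^H\Phi(x).$$

Let $\mathcal I_d\subset\mathcal T_d$ consist of the functions vanishing on $\mathcal S$. Newton polytopes add under multiplication, so $\mathcal I_d$ has the basis $\psi e_k$ with $k\in\Gamma_d\ominus\Lambda:=\{k:k+\Lambda\subset\Gamma_d\}$. The features of $\mathcal S$ therefore span a space of dimension
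$$r_d=|\Gamma_d|-|\Gamma_d\ominus\Lambda|.$$
The representation is exact on $\mathcal S$ when $\mathcal K(A)$ has rank $r_d$. We set
$$\kappa(A)=\lambda_1/\lambda_{r_d},\qquad \kappa_d=\inf_A\kappa(A),$$
with $\kappa(A)=\infty$ if the rank is smaller. The infimum allows any number of anchors. The min–max principle gives
$$\lambda_1=\max_{f\in\mathcal T_d\setminus0}\frac{\sum_{a\in A}|f(a)|^2}{\|f\|^2},\qquad
\lambda_{r_d}=\min_{f\in\mathcal T_d\setminus\mathcal I_d}\frac{\sum_{a\in A}|f(a)|^2}{\operatorname{dist}(f,\mathcal I_d)^2}.\tag{1}$$

## 2 Real-rooted directions

We first introduce the quantity that controls the conditioning. All proofs are in the Appendix.

**Definition 1.** A vector $u\in\mathbb R^n\setminus0$ is *real-rooted* if, for every real $x$, the entire function $t\mapsto\psi(x+tu)$ has only real zeros or vanishes identically.

Put
$$v(u)=\int_{\mathcal S}|\nu\cdot u|\,d\sigma,\qquad w(u)=h_P(u)+h_P(-u).$$
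As the proof of Proposition 2 shows, these are the mean densities of the real zeros and of all zeros of $t\mapsto\psi(x+tu)$.

The kernel determines which directions matter. Let $s_B$ be the image of surface measure on $\partial B$ under the outer unit normal, and let $U_B$ be its support. For the cubic kernel, $U_B$ consists of the coordinate directions. For the diamond kernel it consists of the directions $(\pm1,\dots,\pm1)$, and for the circular kernel it is the whole sphere. Define
$$\alpha=\frac12\int v\,ds_B,\qquad \beta=\frac12\int w\,ds_B,\qquad \rho=\frac{\alpha}{\beta}.$$
By Cauchy's projection formula, $\alpha$ is an anisotropic area:
$$\alpha=\int_{\mathcal S}\operatorname{vol}_{n-1}(B|\nu^\perp)\,d\sigma,\tag{2}$$
where $B|\nu^\perp$ is the projection of $B$ on the tangent plane.

**Proposition 2.**

1. *We have $v(u)\le w(u)$, with equality exactly when $u$ is real-rooted.*
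2. *If $u$ is real-rooted and exposes the face $F$ of $P$, then every nonzero vector in the normal cone of $F$ is real-rooted.*
3. *We have $0<\rho\le1$, with $\rho=1$ exactly when every $u\in U_B$ is real-rooted.*

The denominator of $\rho$ gives the rank.

**Proposition 3.** *We have $r_d=(\beta+o(1))\,d^{n-1}$.*

## 3 The number of stable anchor points

The next result shows that the numerator gives the numerical rank.

**Theorem 4 (Numerical rank).** *For every $0<\varepsilon<\rho$ there are $c,C>0$ such that the following hold for large $d$.*

1. *There is a set of at least $(\rho-\varepsilon)r_d$ anchors for which all eigenvalues of $\mathcal K(A)$ lie in $[cd^n,Cd^n]$.*
2. *For every set of anchors, $\lambda_j\le e^{-cd}\lambda_1$ whenever $j\ge(\rho+\varepsilon)r_d$.*
3. *There is a set of at most $(\rho+\varepsilon)r_d$ anchors such that $\|f-f_A\|_{\mathcal S}\le e^{-cd}\|f\|$ for all $f\in\mathcal T_d$.*

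By part 1, the number $\rho$ in part 3 cannot be lowered. The useful width of the network is thus $\alpha d^{n-1}$ to leading order. It depends on the area (2), and not on the degree of the equation of the surface.

## 4 Conditioning of the exact representation

We now consider the smallest nonzero eigenvalue. The following is our main result.

**Theorem 5 (Dichotomy).**

1. *If every $u\in U_B$ is real-rooted, there are sets of exactly $r_d$ anchors with $\kappa(A)\le d^C$.*
2. *Otherwise, $e^{cd}\le\kappa_d\le e^{Cd}$.*

Intermediate growth, such as $e^{\sqrt d}$, never occurs. One non-real zero on one line, with direction in $U_B$ and not contained in $\mathcal S$, forces exponential growth. We examine three cases.

### 4.1 Case 1: Closed surfaces

**Corollary 6.** *Suppose the lift of $\mathcal S$ to $\mathbb R^n$ has a compact connected component. Then $\kappa_d$ grows exponentially for every $B$.*

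This applies whenever $\mathcal S$ bounds an object inside the open unit cube. Neither moving the anchors nor adding more of them avoids the growth.

### 4.2 Case 2: The circular kernel

**Corollary 7.** *Suppose $U_B$ is the whole sphere. Then $\kappa_d$ is polynomially bounded if and only if $\mathcal S$ is a finite union of hyperplanes $\{k\cdot x\equiv\theta \bmod 1\}$, with $k\in\mathbb Z^n\setminus0$.*

### 4.3 Case 3: The cubic kernel

The cubic kernel tests only $n$ directions, and curved surfaces can pass this test. Let $L=2d+1$, let $m_j$ be the width of $P$ in the $j$th coordinate, and let $|m|=\sum m_j$.

**Theorem 8 (Anchors of optimal order).** *Let $B=[-1,1]^n$.*

1. *If $\mathcal S$ is a union of coordinate hyperplanes $\{x_j=\theta\}$, then $\kappa_d$ is bounded. For every other surface, $\kappa_d\ge cd$.*
2. *Suppose the coordinate directions are real-rooted and each $\partial_j\psi$ is nowhere zero on $\mathcal S$. After reversing some coordinates, $\nu$ can be chosen with positive entries everywhere. In these coordinates, the set*
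$$A_d=\{x\in\mathcal S:\ L(x_j-x_n)\in\mathbb Z\ \text{ for all }j<n\}$$
*has $|m|L^{n-1}=(1+O(1/d))\,r_d$ points, and $\kappa(A_d)\le Cd$.*

The anchors in part 2 are the points where $\mathcal S$ meets the diagonal lines through the Nyquist grid. For these surfaces, every direction with positive entries is real-rooted. Equivalently, $p$ has no zero in $(\mathbb C^*)^n$ with all $|z_j|<1$ or all $|z_j|>1$, which is the Lee–Yang property.

For nonsingular curves, these results give all possible orders of growth.

**Corollary 9.** *Let $n=2$ and $B=[-1,1]^2$, and suppose $\nabla\psi\ne0$ on $\mathcal S$. If $\mathcal S$ is a union of coordinate lines, then $\kappa_d\asymp1$. Otherwise, $\kappa_d\asymp d$ when both coordinate directions are real-rooted, and $\log\kappa_d\asymp d$ when they are not.*

## 5 Illustration

**An oval.** Let $\psi=\cos2\pi x_1+\cos2\pi x_2-a$ with $0<a<2$, and use the cubic kernel. Then $r_d=8d$. A horizontal line has two distinct real zeros per period exactly when $\cos2\pi x_2>a-1$, and similarly for vertical lines. Hence
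$$\rho=\pi^{-1}\arccos(a-1).$$
For $a=1$, exactness requires $8d$ anchors, while $(4+\varepsilon)d$ anchors give exponential accuracy.

**A curve of the same bandwidth with stable anchors.** Let $\psi=\cos2\pi(x_1+x_2)+a\cos2\pi(x_1-x_2)$ with $0<a<1$. Its zeros satisfy
$$z_1^2=-\frac{1+az_2^2}{z_2^2+a}.$$
For $|z_2|=1$ this gives two simple unimodular roots, and the equation is symmetric in $z_1,z_2$. For the cubic kernel, Theorem 8 gives $8d+4$ anchors with condition number of order $d$. For the circular kernel, Corollary 7 shows that every choice of anchors on the same curve is exponentially ill conditioned.

More generally, fix $k$ with positive integer entries. Theorem 8(2) applies to every real $\psi$ with frequencies in $\prod[-k_j,k_j]$ that is close enough to $\cos(2\pi k\cdot x)$, since simple real zeros persist. The stable class thus has nonempty interior in every dimension.

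**Random surfaces.** Let $\psi$ be the real stationary Gaussian polynomial with flat spectrum on $\{-M,\dots,M\}^n$. By Rice's formula, on average $2\sqrt{M(M+1)/3}$ of its $2M$ zeros along a coordinate circle are real. For the cubic kernel, setting $\rho=0$ when $\mathcal S$ is empty, we get
$$\mathbb E\rho=\sqrt{\frac{M+1}{3M}}.$$
For large $M$, about 42% of the rank is on average carried by exponentially small eigenvalues, in every dimension.

## 6 Conclusion

The conditioning of the anchor representation is decided by the zeros of $\psi$ along the normals of the bandwidth set. The proportion of real zeros is the proportion of the rank that can be used stably. The exact representation is polynomially conditioned precisely when all these zeros are real.

Our results concern a fixed surface and growing $d$. We have not determined the constant in the exponential rate, nor the polynomial exponent outside the cases in Theorem 8.

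## 7 Appendix

### 7.1 Proof of Proposition 2

We use Pólya's theorem [15, Part III, Problem 206.2]. Consider $\sum_{j=1}^M a_je^{2\pi i\omega_jt}$, with $\omega_1<\dots<\omega_M$ and $a_1a_M\ne0$. Its number of zeros in a vertical strip of width $R$ is $(\omega_M-\omega_1)R+O(M)$.

Let $Z(x)$ count the zeros of $\psi(x+tu)$ with $0\le\operatorname{Re}t<1$, with multiplicity. For almost every $x$, the frequencies of this sum span an interval of length $w(u)$. Hence $\sum_{j=0}^{R-1}Z(x+ju)=w(u)R+O(1)$. Integrating and letting $R\to\infty$ gives $\int Z=w(u)$.

The map $\mathcal S\times[0,1)\to\mathbb T^n$, $(y,t)\mapsto y-tu$, has Jacobian $|\nu\cdot u|$. By the area formula, the mean number of distinct real zeros is $v(u)$, and for almost every $x$ they are all simple. So $w(u)-v(u)$ is the mean number of non-real zeros.

If some $\psi(x+tu)\not\equiv0$ has a non-real zero, translate $x$ so that its real part is $1/2$. By Hurwitz's theorem it persists for nearby $x$, and so $v(u)<w(u)$. This proves part 1. Part 3 follows from (2) and the continuity of $v$ and $w$.

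For part 2, note that $\bar\psi$ vanishes on $\mathcal S$, so it is a multiple of $\psi$. Comparing widths shows that $-P$ is a translate of $P$. Therefore $w$ is linear on the normal cone of $F$. On this cone, $w-v$ is concave and nonnegative, and it vanishes at the relative interior point $u$. Hence it vanishes on the whole cone. ∎

### 7.2 Proof of Proposition 3

Multiplying $\psi$ by an exponential, assume $0\in\Lambda$. Put $D_l=\{k\in\Gamma_d:k+l\notin\Gamma_d\}$, so that $r_d=|\bigcup_{l\in\Lambda}D_l|$. Let $\mathbf n$ be the outer unit normal of $B$. For continuous $\varphi$ and $l\in\mathbb Z^n$, we claim that
$$d^{1-n}\sum_{k\in D_l}\varphi(k/d)\longrightarrow\int_{\partial B}\varphi\,(l\cdot\mathbf n)_+\,d\sigma.\tag{3}$$

For $l\ne0$, write $l=gl_0$ with $l_0$ primitive and $g\ge1$. The lattice lines parallel to $l$ project to a lattice of covolume $1/|l_0|$ in $l^\perp$. Each contains at most $g$ points of $D_l$, and exactly $g$ if its chord in $dB$ is longer than $|l|$. These points are within $|l|$ of the forward end of the chord. Thus (3) is the convergence of Riemann sums over $B|l^\perp$.

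Let $(\varphi_l)_{l\in\Lambda}$ be a continuous partition of unity. For each $l\in\Lambda$,
$$D_l\subset\bigcup_{l'\in\Lambda}D_{l'}\subset D_l\cup\bigcup_{l'\in\Lambda}(D_{l'-l}-l).$$
Sum $\varphi_l(k/d)$ over these sets, and then sum over $l$. By (3), all limit points of $d^{1-n}r_d$ lie between
$$\sum_l\int_{\partial B}\varphi_l\,(l\cdot\mathbf n)_+\,d\sigma
\quad\text{and}\quad
\sum_l\int_{\partial B}\varphi_l\Big[(l\cdot\mathbf n)_++\sum_{l'}((l'-l)\cdot\mathbf n)_+\Big]d\sigma.$$
Let the $\varphi_l$ converge in $L^1(\partial B)$ to the indicators of a Borel partition on whose $l$th part $l\cdot\mathbf n=h_P(\mathbf n)$. Both bounds tend to $\int h_P\,ds_B$, which equals $\beta$ because $B$ is symmetric. ∎

### 7.3 Proof of Theorem 4

By Proposition 3, it suffices to obtain the counts $(\alpha\pm O(\varepsilon))d^{n-1}$ for small $\varepsilon$.

Near a regular point $x_0$, the surface is an analytic graph $\gamma(t)=x_0+Jt+O(|t|^2)$, where $J$ maps $\mathbb R^{n-1}$ isometrically onto $\nu(x_0)^\perp$. A *patch* is a set $Z=\gamma([-\delta/2,\delta/2]^{n-1})$. Let $\alpha(Z)$ be its contribution to (2). As $\delta\to0$,
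$$\alpha(Z)\sim\delta^{n-1}\operatorname{vol}(J^TB).$$
Whatever upper bounds $\delta(x_0)>0$ we impose on the sizes, Vitali's covering theorem gives finitely many disjoint patches that cover $\mathcal S$ up to measure less than $\varepsilon$. The patches are fixed before $d\to\infty$.

#### 7.3.1 Proof of part 1

Choose a smooth $\omega$, with $0\le\omega\le1$, that is positive exactly on the interior of $B$. Let $\check\omega$ be its inverse Fourier transform. By Poisson summation, $d^{-n}\mathcal K(A)$ dominates, as a Hermitian form, the matrix
$$G_{ab}=d^{-n}\sum_k\omega(k/d)\,e_k(b-a)=\sum_{l\in\mathbb Z^n}\check\omega\big(d(b-a+l)\big).$$

Fix $x_0$. Choose a finite union of grid cubes $\Omega=\bigcup_{l\in I}h(l+[0,1]^{n-1})$ in the interior of $J^TB$, with volume at least $(1-\varepsilon)\operatorname{vol}(J^TB)$. Characters are linearly independent, so there are points $t_1,\dots,t_{|I|}$ for which the matrix $(e^{2\pi il\cdot t_j})_{l\in I,j}$ is invertible.

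The periodic set $\Xi=h^{-1}(\{t_j\}+\mathbb Z^{n-1})$ has density $\operatorname{vol}\Omega$. Inverting that matrix and applying Parseval's identity on one cube gives the standard inequality
$$\int_\Omega\Big|\sum_{t\in\Xi}b_te^{2\pi it\cdot\eta}\Big|^2d\eta\ge c\sum|b_t|^2$$
for finite sums. The image of $\omega(\xi)\,d\xi$ under $J^T$ has a density bounded below on $\Omega$. Hence the matrix $(\check\omega(J(t'-t)))_{t,t'\in\Xi}$ is bounded below by some $c_0>0$, independent of $\delta$.

On the patch, take the anchors $\gamma(t/d)$ with $t\in\Xi\cap[-\delta d/2,\delta d/2]^{n-1}$. For small $\delta$ there are at least $(1-2\varepsilon)\alpha(Z)d^{n-1}$ of them. They satisfy
$$d\big(\gamma(t'/d)-\gamma(t/d)\big)=J(t'-t)+O(\delta|t'-t|).$$
Since $\check\omega$ is a Schwartz function, the corresponding block of $G$ differs from the flat matrix by a matrix with absolute row sums $O(\delta)+o(1)$. For small $\delta$, this block is bounded below by $c_0/2$.

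Blocks between distinct patches tend to zero in norm. Therefore $\mathcal K(A)\ge cd^n$.

For the upper bound, replace $\omega$ by a smooth compactly supported majorant of $1_B$. The anchors are $c/d$-separated, so the absolute row sums of the resulting matrix are bounded. ∎

#### 7.3.2 Proof of parts 2 and 3

We use the following form of the Bernstein–Walsh theorem [16]. For $0<a<1/2$ there are $C$ and $\theta<1$ such that every holomorphic function bounded by $1$ on $\{|s_j|<1\}$ is within $C\theta^M$, on $[-a,a]^{n-1}$, of a $1$-periodic trigonometric polynomial of degree at most $M$ in each variable. In the variables $e^{2\pi is_j}$, this is polynomial approximation on a product of proper arcs of the circle.

*Approximation on a patch.* Put $\delta'=(1+\varepsilon)\delta$ and $t=\delta's$. For $k\in\Gamma_d$, let $l\in\mathbb Z^{n-1}$ be nearest to $\delta'J^Tk$. Then
$$e_k(\gamma(\delta's))=e^{2\pi il\cdot s}H_k(s),\qquad |H_k|\le Ce^{C\delta^2d}\ \text{ on the unit polydisc},$$
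where $C$ is independent of small $\delta$.

Approximate $H_k$ with $a=1/(2+2\varepsilon)$ and $M=\lceil C_1\delta^2d\rceil$. For a suitable $C_1$, also independent of $\delta$, the error is $O(e^{-\delta^2d})$. All the frequencies used lie within $\ell^\infty$ distance $M+1$ of $\delta'dJ^TB$. Their number is
$$(\delta'd)^{n-1}\big(\operatorname{vol}(J^TB)+O(\delta)+o(1)\big)\le(1+\varepsilon)^n\alpha(Z)\,d^{n-1},$$
if $\delta$ is small enough.

*Approximation on the remainder.* The complement in $\mathcal S$ of the interiors of the patches is compact and has measure less than $\varepsilon$. Cover it by finitely many small balls whose radii satisfy $\sum\tau_j^{n-1}\le C\varepsilon$.

In the $z$ variables, a ball of radius $\tau$ lies in a polydisc of radius $2\pi\tau$. On the doubled polydisc, $|z^k|\le e^{C\tau d}$. So a Taylor polynomial of degree $\lceil C_2\tau d\rceil$ approximates $z^k$ within $e^{-\tau d}$ on the ball. Modulo $p$, the polynomials of this degree form a space of dimension at most $C(\tau d)^{n-1}$. Here the constants depend only on $\psi$ and $B$.

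*Conclusion.* Combining these approximations piecewise gives one space of functions on $\mathcal S$, of dimension $D\le(\alpha+C\varepsilon)d^{n-1}$, that approximates all $e_k$, $k\in\Gamma_d$, exponentially well. Thus every feature $\Phi(x)$, $x\in\mathcal S$, lies within $\eta=e^{-cd}$ of a fixed subspace of dimension at most $D$.

For any $N$ anchors this gives $\lambda_{D+1}\le N\eta^2$. Also $\lambda_1\ge N$, since the trace is $N|\Gamma_d|$ and the rank is at most $|\Gamma_d|$. This proves part 2.

Part 3 is immediate if $D\ge r_d$. Otherwise, choose $D$ anchors that maximize $\det\mathcal K(A)$, and add any $x\in\mathcal S$. The projections of these $D+1$ features on the subspace are dependent. So one feature lies within $(D+1)\eta$ of the span of the others.

The distance of a vector from the span of the others, multiplied by the volume the others span, is the same for all $D+1$ vectors. By maximality, $\Phi(x)$ has the smallest distance. Since $f_A(x)$ is obtained by projecting $\Phi(x)$ on the span of $\Phi(A)$, we get $|f(x)-f_A(x)|\le(D+1)\eta\|f\|$. ∎

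### 7.4 Proof of Theorem 5

The exponential lower bound follows from Proposition 2(3) and Theorem 4(2), with $\rho+\varepsilon<1$.

For the upper bounds, let $E_d$ be the least constant such that
$$\operatorname{dist}(f,\mathcal I_d)\le E_d\|f\|_{\mathcal S}\qquad(f\in\mathcal T_d).$$
Choose $r_d$ anchors that maximize $\det\mathcal K(A)$. By Cramer's rule, their Lagrange functions are bounded by $1$ on $\mathcal S$. Hence $\|f\|_{\mathcal S}^2\le r_d\sum_a|f(a)|^2$. Using (1) and $\lambda_1\le r_d|\Gamma_d|$, we obtain
$$\kappa(A)\le r_d^2\,|\Gamma_d|\,E_d^2.\tag{4}$$
It remains to bound $E_d$.

We will use the identity
$$B=\{\xi:\ \xi\cdot u\le h_B(u)\text{ for all }u\in U_B\}.\tag{5}$$
To see it, let $\xi\notin B$. The segments from $\xi$ to the interior of $B$ cross $\partial B$ in a nonempty relatively open set. Every outer normal $u$ there has $\xi\cdot u>h_B(u)$.

After multiplication by a monomial, $p$ is a square-free polynomial, of total degree $M$ say. In suitable unitary coordinates $z=(z',\zeta)$, it is a constant multiple of a monic polynomial of degree $M$ in $\zeta$. Its discriminant $\Delta(z')$ is not identically zero.

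#### 7.4.1 Four lemmas

The first lemma is the Ehrenpreis–Malgrange division estimate.

**Lemma 10.** *Let $Q\not\equiv0$ be a polynomial. If $G$ is holomorphic near a closed ball with center $z$ and radius $r\le1$, then*
$$|G(z)|\le C_Q\,r^{-\deg Q}\sup|QG|,$$
*with the supremum over that ball. Consequently, for a fixed trigonometric polynomial $\eta\not\equiv0$, every trigonometric polynomial $q$ of degree at most $D\ge2$ satisfies $\|q\|\le D^C\|\eta q\|$.*

*Proof.* Take a unit vector $e$ at which the top homogeneous part of $Q$ has a value $a\ne0$. By Jensen's formula, the mean of $\log|Q(z+re^{i\theta}e)|$ is at least $\log(|a|r^{\deg Q})$. Now apply the sub-mean inequality to $\log|G|$.

For the consequence, use balls of radius $1/(2D)$ centered on the torus. On them, $|\eta q|\le CD^{n/2}\|\eta q\|$. ∎

The next lemma transfers bounds from the real surface to its complex points.

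**Lemma 11.** *Suppose every $u\in U_B$ is real-rooted. If $f\in\mathcal T_d$ and $\psi(x+iy)=0$, then*
$$|f(x+iy)|\le e^{2\pi dh_B(y)}\|f\|_{\mathcal S}.$$

*Proof.* Fix $d'>d$, and consider $\Psi=|f(x+iy)|e^{-2\pi d'h_B(y)}$ on the zero set $V$ of $\psi$ in $\mathbb C^n/\mathbb Z^n$. It tends to zero as $|y|\to\infty$. We may assume its maximum is positive. Among the maximizers, choose $x+iy$ with $|y|$ largest. It suffices to show that $y=0$ and then let $d'\downarrow d$.

Suppose $y\ne0$. We construct a nonconstant holomorphic disc in $V$, centered at $x+iy$, on which $h_B(\operatorname{Im}\,\cdot)$ is harmonic.

If $y/|y|\in U_B$, then $\psi(x+ty)$ vanishes at $t=i$, and hence identically. Use the disc $t\mapsto x+ty$ with $|t-i|<1$.

Now let $y/|y|\notin U_B$. By (5), the unit ball of the norm $h_B$ is the convex hull of the compact set $\{u/h_B(u):u\in U_B\}$. So $y/h_B(y)$ is not an extreme point, and it lies inside a segment in the boundary of this ball. Thus $h_B$ is linear near $y$ on a two-dimensional subspace $Y\ni y$. The restriction of $\psi$ to $x+iy+(Y+iY)$ is a holomorphic function of two variables. Its zero set contains a nonconstant disc through $x+iy$, as required.

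On the disc, $\log\Psi$ is subharmonic and has an interior maximum, so it is constant. By the choice of $y$, the function $|\operatorname{Im}\,\cdot|^2$ then also has an interior maximum on the disc. This is impossible, because its Laplacian is nonnegative and not identically zero. ∎

We next extend $f$ from the surface with a polynomial loss, allowing a much larger bandwidth.

**Lemma 12.** *Suppose every $u\in U_B$ is real-rooted. There is $C_0$ such that every $f\in\mathcal T_d$ can be written as $f=\psi q+g$, where $q,g$ are trigonometric polynomials of degree at most $d^{C_0}$ and, for every $s>0$,*
$$\|g\|\le d^{C_0}\|f\|_{\mathcal S}+C_s\,d^{-s}\|f\|.$$

*Proof.* Regard $f$ as a Laurent polynomial, and put $\delta=1/(2d)$. Within distance $\delta$ of the unit torus, $|f|\le d^C\|f\|$. At the zeros of $p$ in this neighborhood, Lemma 11 gives $|f|\le C\|f\|_{\mathcal S}$.

Fix $z_0=(z_0',\zeta_0)$ on the torus. Choose a circle about $\zeta_0$, with radius in $[\delta/4,\delta/2]$, at distance at least $c\delta$ from the $M$ roots of $p(z_0',\cdot)$. Put $r=c'\delta^M$ with $c'$ small. Then $|p(z',t)|\ge c\delta^M$ for $t$ on the circle and $|z'-z_0'|\le4r$. On the ball $|z-z_0|<4r$, define
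$$Q(z)=\frac1{2\pi i}\oint\frac{f(z',t)}{p(z',t)(t-\zeta)}\,dt,\qquad R=f-pQ.$$
Both functions are holomorphic, and $|Q|\le d^C\|f\|$.

When $\Delta(z')\ne0$, the residue theorem gives
$$R(z)=\sum_j\frac{f(z',t_j)}{\partial_\zeta p(z',t_j)}\,\frac{p(z)}{\zeta-t_j},\tag{6}$$
where the sum is over the roots inside the circle. All $M$ roots are bounded, and $\Delta$ is a constant times the product of $\partial_\zeta p$ over all of them. Hence $|\Delta R|\le C\|f\|_{\mathcal S}$. By Lemma 10, $|R|\le d^C\|f\|_{\mathcal S}$ for $|z-z_0|\le2r$.

Glue the functions $Q$ with a smooth partition of unity on the torus, subordinate to such balls of radius $2r$. Choose it with bounded overlap and with derivatives of order $s$ of size $O_s(r^{-s})$. By Cauchy's estimates, the resulting function $\tilde Q$ satisfies
$$|f-\psi\tilde Q|\le d^C\|f\|_{\mathcal S},\qquad \|\tilde Q\|_{C^s}\le C_s\,r^{-s}d^C\|f\|$$
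for all integers $s\geq0$, with $C$ independent of $s$. Let $q$ be its Fourier sum over $|k|\le d/r$. Then $\|\tilde Q-q\|\le C_sd^{C-s}\|f\|$. Since $s$ is arbitrary, the lemma follows. ∎

To return to the original bandwidth, we need one-sided inverses of $\psi$. For a face $F$ of $P$, put $\psi_F=\sum_{k\in\Lambda\cap F}c_ke_k$.

**Lemma 13.** *Suppose $F$ is exposed by a real-rooted vector. There is a formal Fourier series $W$ such that*
$$\psi W=\psi_F,\qquad|\widehat W(k)|\le C(1+|k|)^C.$$
*Moreover, for every $u$ exposing $F$, we have $\widehat W(k)=0$ when $k\cdot u>0$.*

*Proof.* By Proposition 2(2), some real-rooted integer vector $u_0$ exposes $F$. Write $\psi=\sum_{j=0}^{w(u_0)}\psi_j$, where $\psi_j$ has its frequencies on $k\cdot u_0=h_P(u_0)-j$. Thus $\psi_0=\psi_F$. For $\psi_F(x)\ne0$ and $\xi=e^{-2\pi it}$,
$$\frac{\psi(x+tu_0)}{\psi_F(x+tu_0)}=1+\sum_{j\ge1}\frac{\psi_j(x)}{\psi_F(x)}\,\xi^j.$$
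All roots of this polynomial are unimodular. Its reciprocal $\sum_{j\geq0} W_j(x)\xi^j$ therefore satisfies $|W_j(x)|\le(j+1)^{w(u_0)}$. In particular, $W_j\in L^\infty(\mathbb T^n)$.

Translation by $tu_0$ multiplies $W_j$ by $e^{-2\pi ijt}$, so its frequencies lie on $k\cdot u_0=-j$. Hence $W=\sum W_j$ is well defined and has polynomially bounded coefficients. Comparing powers of $\xi$ gives $\psi W=\psi_F$.

Finally, $W_j$ is a polynomial in the quotients $\psi_l/\psi_F$. If $u$ exposes $F$, then for almost every $x$ the function $t\mapsto W_j(x+tu)$ is a finite exponential sum with nonpositive frequencies. When $k\cdot u>0$, its mean against $e^{-2\pi itk\cdot u}$ is zero. Integrating against $e_{-k}(x)$ and using dominated convergence gives $\widehat{W_j}(k)=0$. ∎

#### 7.4.2 The polynomial bound

Let $f\in\mathcal T_d$ be orthogonal to $\mathcal I_d$, and write $f=\psi q+g$ as in Lemma 12. Let $u\in U_B$ expose $F$, and take $W$ from Lemma 13. Then
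$$\psi_Fq=Wf-Wg.$$
The series $Wf$ has no frequencies in the half-space $H=\{k:k\cdot u>dh_B(u)\}$. Let $q_u$ be the part of $q$ whose frequencies satisfy
$$k\cdot u+h_P(u)>d\,h_B(u).\tag{7}$$
Then $\psi_Fq_u$ is exactly the part of $\psi_Fq$ in $H$, where its coefficients agree with those of $-Wg$.

All degrees are polynomial in $d$, so $\|\psi_Fq_u\|\le d^C\|g\|$. Lemma 10 gives $\|q_u\|\le d^C\|g\|$. The exponent is uniform in $u$, because $P$ has finitely many faces.

By (5), every $k\notin\Gamma_d\ominus\Lambda$ satisfies (7) for some $u\in U_B$. Thus $|\hat q(k)|\le d^C\|g\|$ for all such $k$. Let $q'$ be the part of $q$ with frequencies in $\Gamma_d\ominus\Lambda$. Since $\psi q'\in\mathcal I_d$,
$$\|f\|\le\|f-\psi q'\|=\|g+\psi(q-q')\|\le d^{C_1}\|g\|\le d^{C_0+C_1}\|f\|_{\mathcal S}+C_sd^{C_1-s}\|f\|.$$
Here $C_1$ does not depend on $s$. Take $s=C_1+1$ and absorb the last term. This gives $E_d\le d^C$, and (4) proves part 1.

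#### 7.4.3 The exponential upper bound

We use Sadullaev's theorem [17]. Let $X,X'$ be compact subsets of an irreducible affine algebraic variety, with $X$ non-pluripolar in it. Then $\max_{X'}|G|\le C^{\deg G}\max_X|G|$ for all polynomials $G$. This applies to each component of $\{p=0\}$, since its intersection with the torus contains a totally real analytic manifold of full dimension.

Multiply $f\in\mathcal T_d$ by a monomial to obtain a polynomial of degree at most $Cd$, and divide it by $p$ in the variable $\zeta$. The remainder has degree at most $Cd$ and is given by (6), summed over all roots. Sadullaev's theorem and Lemma 10 now give $f=\psi q+g$, with degrees at most $Cd$ and $\|g\|\le e^{Cd}\|f\|_{\mathcal S}$.

If $F$ is a vertex of $P$, the geometric series $W=\sum_{j\ge0}(1-\psi/\psi_F)^j$ has the properties in Lemma 13, with the weaker bound $|\widehat W(k)|\le e^{C(1+|k|)}$. The vectors exposing vertices are dense, and (7) is an open condition on $u$. The argument of §7.4.2 therefore gives $\operatorname{dist}(f,\mathcal I_d)\le e^{Cd}\|g\|$. Hence $E_d\le e^{Cd}$, and (4) completes the proof. ∎

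### 7.5 Proofs of Corollaries 6 and 7

*Corollary 6.* Let $Y$ be a compact component of the lift. Real analytic sets are locally connected, so some neighborhood of $Y$ meets no other component. Given $u\ne0$, choose a unit vector $e\perp u$ and a point $x\in Y$ that maximizes $e\cdot x$.

The function $\psi(x+tu)$ vanishes at $0$, but not identically. For small $\epsilon>0$, the function $\psi(x+\epsilon e+tu)$ has a zero near $0$. That zero cannot be real, by the choice of $x$. So no direction is real-rooted, and Theorem 5 applies. ∎

*Corollary 7.* We first show:

$(\ast)$ *If a real-rooted $u$ is tangent to $\mathcal S$ at a regular point $x$, then $x+\mathbb Ru\subset\mathcal S$.*

Otherwise $\psi(x+tu)=at^j+\cdots$, with $a\ne0$ and $j\ge2$. As $\epsilon\downarrow0$,
$$\epsilon^{-j}\psi(x\pm\epsilon^j\nu+\epsilon tu)\longrightarrow at^j\pm\partial_\nu\psi(x)$$
locally uniformly. For at least one sign the limit has a non-real root. By Hurwitz's theorem, this contradicts real-rootedness.

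Suppose now that all directions are real-rooted. By $(\ast)$, $\psi$ vanishes on the tangent hyperplane at each regular point. By independence of characters, two frequencies of $\psi$ must differ by a vector normal to this hyperplane. It therefore has the form $k\cdot x=\theta$ with $k$ primitive, and $z^k-e^{2\pi i\theta}$ divides $p$.

Each irreducible factor vanishes at some regular point, where no other factor vanishes. So all factors have this form. Conversely, every direction is real-rooted for a product of such factors. Theorem 5 finishes the proof. ∎

### 7.6 Proof of Theorem 8

#### 7.6.1 Proof of part 1

On a union of coordinate hyperplanes, place a grid of spacing $1/L$ on each hyperplane, translated so that the grids are disjoint. Then
$$\sum_a|f(a)|^2=L^{n-1}\int_{\mathcal S}|f|^2d\sigma=L^n\sum_j\langle Q_jf,f\rangle.$$
Here $Q_j$ acts on the $j$th tensor factor of $\mathcal T_d$, as the sum of the projections on the Dirichlet kernels centered at the relevant values $\theta$. These kernels are asymptotically orthogonal, and the $Q_j$ commute. Hence $\kappa(A)\le n+o(1)$.

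For any other surface, some component of $\{p=0\}\subset(\mathbb C^*)^n$ has no constant coordinate. By the open mapping theorem, it contains a point $z$ with $|z_j|\ne1$ for all $j$. Put $k_j=-d$ if $|z_j|<1$, and $k_j=d$ otherwise.

The functional $f\mapsto z^{-k}f(z)$ vanishes on $\mathcal I_d$ and equals $1$ at $e_k$. Summing geometric series shows that its norm is bounded independently of $d$. So $\operatorname{dist}(e_k,\mathcal I_d)\ge c$, and (1) gives $\lambda_{r_d}\le CN$ for any $N$ anchors. The trace gives $\lambda_1\ge N|\Gamma_d|/r_d\ge cNd$. ∎

#### 7.6.2 Proof of part 2

*Signs.* The surface is smooth. Orient it by $\nu_1>0$. Each $\nu_j$ has constant sign on a connected component $Y$, whose Poincaré dual class is $\sum_j(\int_Y\nu_j\,d\sigma)\,dx_j$. The classes of disjoint components have zero wedge product, so they are proportional. Hence all components have the same sign pattern. Reverse coordinates to make it positive.

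Normalize so that $\Lambda\subset\prod[0,m_j]$. Put $\mathbf 1=(1,\dots,1)$ and $D=\sum\partial_j$. Proposition 2 and the positivity of $\nu$ give
$$|m|=\sum_j\int_{\mathcal S}\nu_j\,d\sigma=v(\mathbf 1)\le w(\mathbf 1)\le|m|.$$
So $\mathbf 1$ is real-rooted, and $0,m\in\Lambda$. Since $D\psi\ne0$ on $\mathcal S$, each circle $x+\mathbb R\mathbf 1$ meets $\mathcal S$ in exactly $|m|$ simple zeros. This gives the size of $A_d$, to be compared with $r_d=L^n-\prod(L-m_j)$.

*A residue identity.* The measure $d\mu=(\nu\cdot\mathbf 1)\,d\sigma$ satisfies
$$\int\varphi\,d\mu=\int_{\mathbb T^{n-1}}\sum_t\varphi\big((x',0)+t\mathbf 1\big)\,dx',$$
where $t$ runs over those zeros. Define formal series $E^\pm$ by
$$\widehat{E^\pm}(k)=\int_{\mathbb T^n}(e_{-k}/\psi)(x\pm is\mathbf 1)\,dx,\qquad s>0.$$
They do not depend on $s$, and $\psi E^\pm=1$. Expanding $1/\psi$ for large $s$ shows that $E^+$ has frequencies $k\ge0$ and $E^-$ has frequencies $k\le-m$, coordinatewise. For every trigonometric polynomial $f$, the residue theorem in $t$ gives
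$$\widehat{fE^-}(k)-\widehat{fE^+}(k)=2\pi i\int\frac{f\,e_{-k}}{D\psi}\,d\mu.\tag{8}$$
Taking $f=D\psi$ shows that $\hat\mu(k)=0$ unless $k\ge0$ or $k\le0$. This is the orthant property used in [13, 14].

*An exact cubature.* The function $x'\mapsto\sum_te_{-k}((x',0)+t\mathbf 1)$ is smooth. Its Fourier coefficient at $l'$ is $\hat\mu(k+l)$, where $l=(l',-\sum l_j')$. Its mean over the grid of spacing $1/L$ is therefore $\sum_{l'}\hat\mu(k+Ll)$.

If all $|k_j|<L$ and $l\ne0$, then $k+Ll$ has a positive and a negative entry, so that term vanishes. Applying this to the frequencies of $|f|^2$ gives
$$\sum_{a\in A_d}|f(a)|^2=L^{n-1}\int|f|^2d\mu\qquad(f\in\mathcal T_d).\tag{9}$$

*The largest eigenvalue.* On each diagonal circle, $f$ has at most $2nd+1$ frequencies. By Cauchy–Schwarz, $\int|f|^2d\mu\le|m|(2nd+1)\|f\|^2$. Hence $\lambda_1\le CdL^{n-1}$.

*The smallest eigenvalue.* Here $\Gamma_d\ominus\Lambda=\mathbb Z^n\cap\prod[-d,d-m_j]$. The series $q=fE^+$ satisfies $\psi q=f$ and has frequencies $k\ge-d\mathbf 1$. Let $q'$ be its part in $\Gamma_d\ominus\Lambda$, and $q''$ its part in the rest of $\Gamma_d$.

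The other frequencies of $q$ have some $k_j>d$, and this persists after multiplication by $\psi$. So $f-\psi q'$ is the part of $\psi q''$ in $\Gamma_d$. Thus $\operatorname{dist}(f,\mathcal I_d)\le C\|q''\|$.

Each frequency $k$ of $q''$ has $d-m_j<k_j\le d$ for some $j$. Hence $\widehat{fE^-}(k)=0$, and (8) gives
$$\hat q(k)=-2\pi i\int\frac{f\,e_{-k}}{D\psi}\,d\mu.$$
For fixed $j$ and $k_j$, these numbers are the Fourier coefficients of the image of the measure $-2\pi i\,e^{-2\pi ik_jx_j}(f/D\psi)\,\mu$ under the projection that forgets $x_j$.

On $\mathcal S$ this projection is a finite covering, with Jacobian $\nu_j\ge c$. By Parseval's identity, the sum of the squared moduli of the coefficients is at most $C\int|f|^2d\mu$. There are only $|m|$ pairs $(j,k_j)$, so
$$\operatorname{dist}(f,\mathcal I_d)^2\le C\int|f|^2d\mu.$$
By (1) and (9), $\lambda_{r_d}\ge cL^{n-1}$. Therefore $\kappa(A_d)\le Cd$. ∎

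### 7.7 Proof of Corollary 9

By Theorem 5, we may assume that both coordinate directions are real-rooted. If neither partial derivative vanishes on $\mathcal S$, Theorem 8 gives $\kappa_d\asymp d$.

Otherwise, $(\ast)$ shows that $\mathcal S$ contains a coordinate circle, say a horizontal one. Since $\mathcal S$ is nonsingular, this circle is a connected component. By $(\ast)$, a component that is not a horizontal circle has no horizontal tangent. It would then project onto the whole $x_2$ circle and meet the first component, which is impossible. So $\mathcal S$ is a union of horizontal circles, and Theorem 8(1) applies. ∎

## References

[1] Q. Zou and M. Jacob, *Recovery of surfaces and functions in high dimensions: sampling theory and links to neural networks*, arXiv:2005.12860.

[2] G. Ongie and M. Jacob, *Off-the-grid recovery of piecewise constant images from few Fourier samples*, SIAM J. Imaging Sci., 9 (2016).

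[3] S. Kunis, D. Nagel, and A. Strotmann, *Multivariate Vandermonde matrices with separated nodes on the unit circle are stable*, arXiv:2103.08167.

[4] N. Diab and D. Batenkov, *Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution*, arXiv:2407.10600.

[5] R. Shah and J. Urschel, *On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices*, arXiv:2604.15135.

[6] B. Beckermann, *The condition number of real Vandermonde, Krylov and positive definite Hankel matrices*, Numer. Math., 85 (2000).

[7] P. Catala, M. Hockmann, S. Kunis, and M. Wageringel, *Approximation and interpolation of singular measures by trigonometric polynomials*, arXiv:2203.10531.

[8] R. J. Berman and J. Ortega-Cerdà, *Sampling of real multivariate polynomials and pluripotential theory*, arXiv:1509.00956.

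[9] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math., 117 (1967).

[10] L. Ehrenpreis, *Fourier Analysis in Several Complex Variables*, Wiley, 1970.

[11] L. Hörmander, *The Analysis of Linear Partial Differential Operators II*, Springer, 1983; and *On the existence of real analytic solutions of partial differential equations with constant coefficients*, Invent. Math., 21 (1973).

[12] G. Knese, *Polynomials defining distinguished varieties*, arXiv:0909.1818.

[13] P. Kurasov and P. Sarnak, *Stable polynomials and crystalline measures*, J. Math. Phys., 61 (2020).

[14] L. Alon, M. Kummer, P. Kurasov, and C. Vinzant, *Higher dimensional Fourier quasicrystals from Lee–Yang varieties*, Invent. Math., 239 (2025).

[15] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I*, Springer, 1972.

[16] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, AMS Colloquium Publications, vol. 20.

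[17] A. Sadullaev, *An estimate for polynomials on analytic sets*, Math. USSR-Izv., 20 (1983).
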